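# Satisfying Half of an Absolute Value Equation: the Exact Approximation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to an arbitrarily small loss in the ratio, how many of the $N$ equations of $Ax-|x|=b$ can be satisfied in polynomial time in the worst case. For rational data and every fixed $\varepsilon>0$, we give an algorithm that satisfies at least $1/2-\varepsilon$ times the largest possible number of equations. It needs no assumption on $A$ or on solvability. Conversely, it is NP-hard to satisfy more than $(1/2+\varepsilon)N$ equations of a *solvable* system. This holds even if $A$ is sparse and within $\varepsilon$ of the identity, and residuals up to $1$ are tolerated. One linear program already satisfies half of the equations of a solvable system. Hence, unless P = NP, no polynomial-time complementarity or smoothing method guarantees a larger constant fraction. The same threshold holds for linear complementarity problems.

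**Keywords:** absolute value equation; complementarity; concave minimization; approximation algorithm; hardness of approximation

**AMS Subject Classification:** 90C33; 90C60; 68Q17; 68W25

## 1 Introduction

The subject of this paper is the absolute value equation

$$\text{(AVE)}\qquad Ax-|x|=b, \tag{1}$$

with $A\in\mathbb Q^{N\times N}$, $b\in\mathbb Q^N$ and $x\in\mathbb R^N$. It is equivalent [2] to the linear complementarity problem

$$\text{(LCP)}\qquad \min(z,w)=0,\quad w=Mz+q, \tag{2}$$

where the minimum is taken componentwise. Both problems are NP-hard [3, 4]. We refer to [5] for a survey.

Write $[N]=\{1,\dots,N\}$ and

$$R(x)=Ax-|x|-b,\qquad \operatorname{sat}(x)=\#\{i:R_i(x)=0\},\qquad \operatorname{opt}=\max_x\operatorname{sat}(x).$$

For (LCP), we count in the same way the indices with $\min(z_i,w_i)=0$, as $z$ ranges over $\mathbb R^N$.

Mangasarian [6] and Abdallah, Haddou and Migot [1] approach (AVE) by concave minimization and successive linear programming. The method of [1] works over the polyhedron

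$$C=\{(x^+,x^-)\ge0:\ A(x^+-x^-)-(x^++x^-)=b\} \tag{3}$$

or a relaxation of it. It uses functions $\theta_r(t)=\theta(t/r)$, where $\theta$ is concave and non-decreasing, $\theta(0)=0$ and $\theta(+\infty)=1$. Its best numerical results come from the objective

$$\Theta_r(x^+,x^-)=\sum_{i=1}^N\big(\theta_r(x_i^+)+\theta_r(x_i^-)-\theta_r(x_i^++x_i^-)\big). \tag{4}$$

The following elementary lemma shows that (4) is a smoothed count of the violated equations. It also gives the guarantee that linear programming provides at no extra cost.

**Lemma 1.1.** *Let $(x^+,x^-)\in C$ and $x=x^+-x^-$. Then*

$$R(x)=2\min(x^+,x^-)\qquad\text{and}\qquad \lim_{r\searrow0}\Theta_r(x^+,x^-)=N-\operatorname{sat}(x).$$

*If $(x^+,x^-)$ is a vertex of $C$, then $\operatorname{sat}(x)\ge\lceil N/2\rceil$.*

*Proof.* We have $R(x)=x^++x^--|x^+-x^-|=2\min(x^+,x^-)$. A term of (4) vanishes if one of $x_i^+,x_i^-$ is zero, and tends to $1$ otherwise. A vertex of $C$ has at most $N$ positive coordinates, and each violated equation uses two of them. $\square$

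If (AVE) is solvable, then $C$ is non-empty and a vertex can be computed in polynomial time. In practice one does far better than $N/2$: in Tables 2–5 of the preprint version of [1], no instance ends with more than two violated equations. That paper closes by asking whether other reformulations of complementarity can improve the results further. We settle the worst-case form of this question, with quality measured by the fraction of satisfied equations. For every fixed $\varepsilon>0$ we prove the following.

- A polynomial-time algorithm achieves $\operatorname{sat}(x)\ge(1/2-\varepsilon)\operatorname{opt}$ on every rational instance, even when $C$ is empty (Theorem 2.2).
- It is NP-hard to distinguish solvable instances from instances with $\operatorname{opt}\le(1/2+\varepsilon)N$ (Theorem 3.5).

The closest earlier results concern linear systems. Amaldi and Kann [7] showed that the largest feasible subsystem can be approximated within the ratio $1/2$ for inequalities, and within no constant ratio for equations unless P = NP. For inequalities, the ratio $1/2$ is optimal by the work of Feldman, Gopalan, Khot and Ponnuswami [8] and of Guruswami and Raghavendra [9].

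An inequality $f(\xi)\ge0$ can be written as $|x_j|=f(\xi)$ with a new unknown $x_j$. So [8, 9] already exclude a ratio above $1/2$ for (AVE) when unsolvable instances are allowed. They give no information on solvable instances, which are the ones studied in [1, 6], because a feasible system of inequalities is solved by linear programming. To our knowledge, both the threshold for solvable instances and the algorithm for general instances are new.

The main tool for hardness is Lemma 3.1. It turns an overdetermined family of complementarity conditions into a square one, in such a way that the added unknowns can repair only about half of the conditions. It rests on the sign alternation that also underlies Gale's cyclic polytopes [10]. The encoding of label cover by linear equations follows Arora, Babai, Stern and Sweedyk [11], and the smoothness property that we use is due to Khot [12].

Section 2 contains the algorithm and Section 3 the hardness theorem. Section 4 returns to smoothing methods.

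## 2 Approximation

We write $\bar f$ for the linear part of an affine function $f$. The *rank* of a family of affine functions is the rank of their linear parts.

For linear inequalities, we need to gain half of the rank on top of the usual ratio $1/2$. The case distinction in the next proof is modelled on the known fact that a large connected matroid has a large circuit or a large cocircuit [13].

**Lemma 2.1.** *Fix an integer $\Delta\ge2$. Let $f_1,\dots,f_m$ be non-constant rational affine functions of rank $k$. Let $\mu$ be the largest number of inequalities $f_i\ge0$ that hold at one point. Then one can compute in polynomial time a point that satisfies at least*

$$\frac{\mu+k}{2}-\frac m\Delta$$

*of these inequalities.*

*Proof.* **a) Removing inequalities.** We construct sets $E_0=[m]\supset E_1\supset\dots\supset E_s$ and directions $v^1,\dots,v^s$ such that

$$E_t=\{i\in E_{t-1}:\bar f_i(v^t)=0\},\qquad |E_{t-1}\setminus E_t|\ge\Delta,\qquad \operatorname{rank}E_t=k-t. \tag{5}$$

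In particular $s\le m/\Delta$.

Let $E$ be the current set. Choose $I\subseteq E$ such that $(\bar f_j)_{j\in I}$ is a basis of the span of $(\bar f_i)_{i\in E}$, and write

$$\bar f_i=\sum_{j\in I}c_{ij}\bar f_j\qquad(i\in E\setminus I).$$

Let $\Gamma$ be the bipartite graph on $E$ that joins $i$ and $j$ when $c_{ij}\ne0$. Note that the values $\bar f_j(v)$, $j\in I$, can be prescribed freely.

*Case 1: some $j\in I$ has degree at least $\Delta$.* Choose $v$ with $\bar f_j(v)=1$, on which the other basis forms vanish. This direction gives the next step of (5).

If Case 1 does not occur, then $\Gamma$ has at most $\Delta m$ edges. The set $X\subseteq E\setminus I$ of vertices of degree at least $\Delta^2$ then satisfies $|X|\le m/\Delta$.

*Case 2: two vertices of $I$ are at distance exactly $2(\Delta-1)$ in $\Gamma-X$.* Let $j_1,i_1,j_2,\dots,i_{\Delta-1},j_\Delta$ be a shortest path between them. Among $j_1,\dots,j_\Delta$, the vertex $i_l$ is adjacent only to $j_l$ and $j_{l+1}$. Choose $v$ on which the basis forms outside the path vanish, with

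$$\bar f_{j_1}(v)=1,\qquad \bar f_{j_{l+1}}(v)=-\frac{c_{i_lj_l}}{c_{i_lj_{l+1}}}\,\bar f_{j_l}(v).$$

All $\Delta$ values $\bar f_{j_l}(v)$ are non-zero. The forms $\bar f_{i_l}$ and the basis forms outside the path are $|I|-1$ independent forms that vanish on $v$. So $v$ again gives the next step of (5).

We stop when neither case occurs.

**b) Solving what remains.** At the end, every component of $\Gamma-X$ contains a vertex of $I$, because the $f_i$ are non-constant. All vertices of the component are within distance $2\Delta-3$ of that vertex, and all degrees are less than $\Delta^2$. Hence each component has at most $\Delta^{4\Delta}$ vertices.

The values $f_j(x)$, $j\in I$, are independent coordinates. Each $f_i$ with $i\in E_s\setminus X$ depends only on the coordinates of its own component. In each component we test all subsystems by linear programming. This gives a point $x$ that satisfies the largest possible number $\nu$ of the inequalities in $E_s\setminus X$. We have

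$$\nu\ge |I|=k-s\qquad\text{and}\qquad \mu\le\nu+|X|+m-|E_s|. \tag{6}$$

**c) Restoring the removed inequalities.** For $t=s,s-1,\dots,1$, replace $x$ by $x+\lambda v^t$ or by $x-\lambda v^t$, where $\lambda$ is the least integer larger than all the numbers $|f_i(x)/\bar f_i(v^t)|$, $i\in E_{t-1}\setminus E_t$. The functions indexed by $E_t$ keep their values. Each inequality in $E_{t-1}\setminus E_t$ holds for one of the two signs, and we take a sign that satisfies at least half of them.

By (6), the final point satisfies at least

$$\nu+\frac{m-|E_s|}{2}\ \ge\ \frac{k-s}{2}+\frac{\mu-|X|}{2}\ \ge\ \frac{\mu+k}{2}-\frac m\Delta$$

inequalities. Each $v^t$ is computed directly from the input and can be scaled to an integer vector of polynomial length. Each replacement therefore increases the length of $x$ by a polynomial additive amount. $\square$

**Theorem 2.2.** *For every fixed $\varepsilon\in(0,1/2)$, there is a deterministic polynomial-time algorithm that, given any rational instance of (AVE) or (LCP), returns a point satisfying at least $(1/2-\varepsilon)\operatorname{opt}$ equations.*

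*Proof.* Both problems consist of $N$ equations $\min(g_i(x),h_i(x))=0$, where the $2N$ affine functions $g_i,h_i$ on $\mathbb R^N$ have rank $N$. For (AVE), take $g=Ax-b+x$ and $h=Ax-b-x$.

Choose an inclusion-minimal set $S\subseteq[N]$ such that the functions $g_i,h_i$, $i\in S$, still have rank $N$. By minimality, each $i\in S$ has a direction $d^i\neq0$ along which all $g_j,h_j$ with $j\in S\setminus\{i\}$ are constant. Since the rank is $N$,

$$(\alpha_i,\beta_i):=(\bar g_i(d^i),\bar h_i(d^i))\ne(0,0).$$

We determine when equation $i$ has a solution on the line $x+\mathbb Rd^i$.

If $\alpha_i\beta_i>0$, it always does, since $\min(g_i,h_i)$ takes all real values on the line. Let $S_0$ be the set of these indices.

Otherwise, changing the sign of $d^i$ if necessary, we have $\alpha_i\le0\le\beta_i$. Put

$$f_i=\beta_ig_i-\alpha_ih_i .$$

This function is constant on the line, and it is non-negative wherever equation $i$ holds. Conversely, suppose that $f_i(x)\ge0$. If $\beta_i>0$, move along the line to the point where $h_i=0$; there $g_i\ge0$. If $\beta_i=0$, move to the point where $g_i=0$; there $h_i\ge0$. So equation $i$ has a solution on the line if and only if $f_i(x)\ge0$.

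Let $a$ be the number of indices of $S$ that belong to $S_0$ or for which $f_i$ is a non-negative constant. Let $m,k,\mu$ be as in Lemma 2.1 for the family of the non-constant $f_i$.

For $i\in S\setminus S_0$, the span of $\bar g_i,\bar h_i$ is generated by $\bar f_i$ and one further form. Counting dimensions gives

$$N\le 2|S_0|+(|S|-|S_0|)+k\le|S|+a+k.$$

Hence

$$\operatorname{opt}\le(N-|S|)+a+\mu\le 2a+\mu+k. \tag{7}$$

A move along $d^i$ affects no other equation of $S$. So a point that satisfies $\nu$ of the $m$ inequalities can be converted, in polynomial time, into a point that satisfies at least $a+\nu$ equations. In particular $\mu\le\operatorname{opt}$. Also $m\le2\mu$, as one sees by going far along a generic direction or its opposite.

Apply Lemma 2.1 with $\Delta=\lceil2/\varepsilon\rceil$ and convert the resulting point. By (7), the number of satisfied equations is at least

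$$a+\frac{\mu+k}{2}-\frac m\Delta\ \ge\ \Big(\frac12-\frac2\Delta\Big)\operatorname{opt}\ \ge\ \Big(\frac12-\varepsilon\Big)\operatorname{opt}. \qquad\square$$

## 3 Hardness

We work with (LCP) and pass to (AVE) at the end. Call an index $j$ *nearly satisfied* if $|\min(z_j,w_j)|\le1$. In that case $z_j,w_j\ge-1$, and one of $|z_j|,|w_j|$ is at most $1$.

In the first lemma, $n$ pairs $(\alpha_j,\beta_j)$ are perturbed using $n$ free parameters, the coefficients of a polynomial. Apart from $\lfloor n/2\rfloor+1$ exceptions, a pair can end up nearly satisfied only if one of its two entries was already small.

**Lemma 3.1.** *For every $n\ge1$ there is a constant $C_n$ with the following property. Let $K,\rho\ge1$, let $|\alpha_j|,|\beta_j|\le\rho$ for $j\in[n]$, and let $P$ be a real polynomial of degree less than $n$. Put*

$$z_j=K^j\alpha_j+P(2j-1),\qquad w_j=K^j\beta_j-P(2j). \tag{8}$$

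*Then all but at most $\lfloor n/2\rfloor+1$ of the nearly satisfied indices $j$ obey*

$$\min(|\alpha_j|,|\beta_j|)\le C_n\,\rho/K .$$

*Proof.* We may assume that more than $\lfloor n/2\rfloor+1$ indices are nearly satisfied. Let $J$ consist of the $\lfloor n/2\rfloor+1$ smallest of them. Put $j_0=\max J$, $H=K^{j_0}\rho\ge1$ and

$$T=\{2j-1,\,2j:\ j\in J\}.$$

Since $z_j,w_j\ge-1$ for $j\in J$, we have

$$(-1)^{t+1}P(t)\ge-2H\qquad(t\in T). \tag{9}$$

As $|T|\ge n+1$, the divided difference of $P$ on $T$ vanishes:

$$\sum_{t\in T}\frac{P(t)}{\prod_{t'\in T\setminus\{t\}}(t-t')}=0.$$

When $T$ is listed in increasing order, the denominators alternate in sign, and the elements of $T$ are alternately odd and even. The identity therefore has the form

$$\sum_{t\in T}c_t\,(-1)^{t+1}P(t)=0, \tag{10}$$

with coefficients $c_t>0$ that depend only on $T$.

Together, (9) and (10) bound each $|P(t)|$, $t\in T$, by a constant times $H$. Lagrange interpolation extends this bound to all $t\in[2n]$. There are finitely many sets $T$ for a given $n$, so $|P(t)|\le C'_nH$ on $[2n]$, with $C_n'$ depending only on $n$.

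Now let $j>j_0$ be nearly satisfied. One of $|z_j|,|w_j|$ is at most $1$, so (8) gives

$$K^j\min(|\alpha_j|,|\beta_j|)\le1+C'_nH\le(1+C_n')K^{j_0}\rho .$$

Take $C_n=1+C'_n$. $\square$

For given $\alpha$ and $\beta$, every $z\in\mathbb R^n$ arises in (8) from exactly one polynomial $P$. Thus (8) defines $w$ as a linear function of $(z,\alpha,\beta)$, with rational coefficients when $K$ is an integer. In other words, it is a square (LCP) in $z$.

We use it to build a block that tests whether a parameter vector is close to a sparse vector. We write $e_a$ for the $a$-th unit vector.

**Lemma 3.2.** *Let $\gamma,\delta\in(0,1)$, let $1\le p\le d$ be integers, and put $c=\lceil\log_2(2/\gamma)\rceil$. There are an integer $n\ge d/\gamma$ and matrices $M_0\in\mathbb Q^{n\times n}$, $Q\in\mathbb Q^{n\times d}$ such that the system*

$$w=M_0z+Q\eta \tag{11}$$

*has the following properties.*

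*(i) If $\eta=e_a$ with $a\in[p]$, then $\min(z,w)=0$ for some $z$.*

*(ii) Suppose that $\|\eta\|_\infty\ge1/d$ and that, for some $z$, more than $(1/2+2\gamma)n$ indices are nearly satisfied. Then there is a set $L\subseteq[p]$ with $|L|\le c$ such that $|\eta_i|<\delta\|\eta\|_\infty$ for all $i\in[d]\setminus L$.*

*Proof.* Let $s_0=\lceil4d/\gamma\rceil$ and $n=2^ps_0$. Identify the indices $j\in[n]$ with the pairs $(T,s)$, where $T\subseteq[p]$ and $s\in[s_0]$. With $T'=[p]\setminus T$, define

$$\alpha_j(\eta)=\sum_{i\in[d]\setminus T}s^i\eta_i,\qquad \beta_j(\eta)=\sum_{i\in[d]\setminus T'}s^i\eta_i .$$

Let (11) be the system (8) for these forms, with an integer $K$ chosen below.

If $\eta=e_a$ with $a\in[p]$, then $(\alpha_j,\beta_j)$ is $(0,s^a)$ or $(s^a,0)$. Taking $P=0$ proves (i).

For (ii), let $Y$ be the set of vectors with $\|\eta\|_\infty=1$ for which no set $L$ as in (ii) exists. It is compact, and we may assume that it is non-empty.

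The support of a vector $\eta\in Y$ either contains an index larger than $p$ or has more than $c$ elements. So it is contained in $T$ for at most a fraction $2^{-c-1}$ of the sets $T$. For every other $T$, the value $\alpha_j(\eta)$ is a non-zero polynomial in $s$, which has at most $d$ roots. The same argument applies to $\beta_j$. Hence the fraction of indices with $\alpha_j(\eta)\beta_j(\eta)=0$ is at most

$$2^{-c}+2d/s_0\le\gamma .$$

Let $\psi(\eta)$ be the $(\lfloor\gamma n\rfloor+1)$-th smallest of the $n$ numbers $\min(|\alpha_j(\eta)|,|\beta_j(\eta)|)$. The function $\psi$ is continuous and positive on $Y$, so it has a minimum $\psi_0>0$ there. Put $\Lambda=d\,s_0^{\,d}$ and choose an integer $K>C_n\Lambda/\psi_0$.

Now let $\eta$ and $z$ be as in (ii). Apply Lemma 3.1 with $\rho=\Lambda\|\eta\|_\infty\ge1$. Since $\lfloor n/2\rfloor+1\le(1/2+\gamma)n$, more than $\gamma n$ indices obey

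$$\min(|\alpha_j(\eta)|,|\beta_j(\eta)|)\le C_n\Lambda\|\eta\|_\infty/K<\psi_0\|\eta\|_\infty .$$

Thus $\psi(\eta/\|\eta\|_\infty)<\psi_0$. So $\eta/\|\eta\|_\infty\notin Y$, which proves (ii). $\square$

We next recall the problem from which we reduce. An instance of *label cover* consists of a bipartite graph $(U,V,E)$ and a map $\pi_e:[p]\to[p']$ for each edge $e$. A labelling gives each $u\in U$ a label in $[p]$ and each $v\in V$ a label in $[p']$. It satisfies the edge $e=(u,v)$ if $\pi_e$ maps the label of $u$ to the label of $v$. The *value* of the instance is the largest fraction of edges satisfied by a labelling.

**Lemma 3.3 (Smooth label cover)** [12, 14, 15, 16]**.** *For every $\sigma\in(0,1)$ and every integer $J\ge1$ there are constants $p,p',D,D'$ such that it is NP-hard to distinguish value $1$ from value at most $\sigma$, on instances with the following properties.*

*(i) The vertices of $U$ have degree $D$, and those of $V$ have degree $D'$.*

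*(ii) For each $u\in U$ and any two labels $a\ne a'$ in $[p]$, at most a fraction $1/J$ of the edges $e$ at $u$ have $\pi_e(a)=\pi_e(a')$.*

*Proof.* Without (ii), this is the standard consequence of the PCP theorem [14] and the parallel repetition theorem [15], applied to the regular formulas of [16]. We recall how to obtain (ii).

Take as left vertices the tuples $(u_1,\dots,u_J)\in U^J$. For each $i\in[J]$ and each edge $e=(u_i,v)$, join such a tuple to the tuple obtained by replacing $u_i$ with $v$. Labels are tuples of labels. The map of the new edge applies $\pi_e$ in position $i$ and leaves the other positions unchanged.

The new degrees are $JD$ and $D'$, and value $1$ is preserved. Fixing $i$ and the vertices in the other positions splits the edges into copies of the original graph. On each copy, a labelling induces a labelling of the original instance through position $i$. So the value does not increase. Finally, two labels that differ in position $i_0$ can have the same image only when $i=i_0$. $\square$

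The last lemma is the usual passage from (LCP) to (AVE), in a form that keeps track of each equation.

**Lemma 3.4.** *Let $\kappa\in(0,1]$ satisfy $\kappa\|M\|_2\le1/2$, and put*

$$G=(I-\kappa M)^{-1},\qquad A=2G-I,\qquad b=-Gq .$$

*Then $\|A-I\|_2\le4\kappa\|M\|_2$. Under the bijection $z=\kappa G(2x+q)$, with $w=Mz+q$,*

$$Ax-b+x=z/\kappa,\qquad Ax-b-x=w. \tag{12}$$

*Consequently $|R_i(x)|\ge|\min(z_i,w_i)|$, and one side vanishes if and only if the other does.*

*Proof.* The norm bound follows from the Neumann series. We have $Ax-b+x=G(2x+q)=z/\kappa$. The relation $(I-\kappa M)z=\kappa(2x+q)$ gives $z/\kappa-2x=w$. This proves (12). Hence $R_i(x)=\min(z_i/\kappa,w_i)$, and the last assertion follows from $\kappa\le1$. $\square$

**Theorem 3.5.** *For every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish between the following two cases for a rational instance of (AVE):*

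*(Yes) the system has a solution;*

*(No) for every $x\in\mathbb R^N$, at most $(1/2+\varepsilon)N$ indices satisfy $|R_i(x)|\le1$.*

*This remains true when $\|A-I\|_2\le\varepsilon$, the entries of $A$ and $b$ lie in a finite set depending only on $\varepsilon$, and the number of non-zero entries in each row and column of $A$ is bounded in terms of $\varepsilon$.*

*The same statement, without the norm condition, holds for (LCP) with the residuals $\min(z_i,w_i)$.*

*Proof.* **a) Constants.** Put

$$\gamma=\frac\varepsilon4,\qquad c=\lceil\log_2(2/\gamma)\rceil,\qquad J=2c,\qquad \sigma=\frac{\gamma}{4c}.$$

Lemma 3.3 provides $p,p',D,D'$. Put $d=p+Dp'$ and $\delta=1/(3p)$, and take $n,M_0,Q$ from Lemma 3.2. All these objects depend only on $\varepsilon$.

**b) Construction.** Given a label cover instance as in Lemma 3.3, introduce the unknowns

$$y_{u,a}\quad(u\in U,\ a\in[p-1]),\qquad \xi_{v,\ell}\quad(v\in V,\ \ell\in[p']).$$

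We call them *parameters*. Each is a component of $z$ whose complementary component of $w$ is identically zero. So its equation says only that it is non-negative.

Write $y_{u,p}=1-\sum_{a<p}y_{u,a}$. For $u\in U$, let $\eta_u\in\mathbb R^d$ have first coordinates $y_{u,1},\dots,y_{u,p}$, followed by the $Dp'$ numbers

$$\xi_{v,\ell}-\sum_{a:\,\pi_e(a)=\ell}y_{u,a}\qquad(e=(u,v)\in E,\ \ell\in[p']). \tag{13}$$

The vector $\eta_u$ is an affine function of the parameters. Its first $p$ coordinates sum to $1$, so $\|\eta_u\|_\infty\ge1/p\ge1/d$ for all real values of the parameters.

For each $u\in U$, add $n$ unknowns $z_u$ and the block

$$w_u=M_0z_u+Q\eta_u .$$

This defines a square (LCP) of order $N=n|U|+N_0$, where $N_0$ is the number of parameters. Since $|V|\le D|U|$,

$$N_0\le d|U|\le\gamma n|U|. \tag{14}$$

**c) Value $1$.** Take a labelling that satisfies all edges. Let $y_u$ and $\xi_v$ be the unit vectors of the labels. The parameters are non-negative and the numbers (13) vanish. So each $\eta_u$ is a vector $e_a$ with $a\in[p]$, and Lemma 3.2 (i) solves every block.

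**d) Value at most $\sigma$.** Suppose that some point has more than $(1/2+4\gamma)N$ nearly satisfied indices. By (14), more than $(1/2+3\gamma)n|U|$ of them lie in the blocks. Call $u$ *good* if its block contains more than $(1/2+2\gamma)n$ of them. Then at least $\gamma|U|$ vertices are good.

For a good vertex $u$, let $L_u$ be the set given by Lemma 3.2 (ii), and put $\rho_u=\|\eta_u\|_\infty$. Since $\delta<1$, there is a label $a_u\in L_u$ with $|y_{u,a_u}|=\rho_u$.

Label each $v\in V$ by an index $\ell$ that maximizes $|\xi_{v,\ell}|$. Label each good $u$ by a uniformly random element of $L_u$, and label the other vertices arbitrarily.

Fix a good vertex $u$. By Lemma 3.3 (ii) and $c/J=1/2$, at least half of the edges $e=(u,v)$ satisfy

$$\pi_e(a)\ne\pi_e(a_u)\qquad\text{for all }a\in L_u\setminus\{a_u\}.$$

Consider such an edge. By (13), the number $\xi_{v,\ell}$ differs from

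$$\sum_{a\in L_u:\ \pi_e(a)=\ell}y_{u,a}$$

by a sum of at most $p$ coordinates of $\eta_u$ with indices outside $L_u$. This difference is less than $p\delta\rho_u=\rho_u/3$ in absolute value. Therefore

$$|\xi_{v,\pi_e(a_u)}|>\tfrac23\rho_u,\qquad |\xi_{v,\ell}|<\tfrac13\rho_u\quad\text{for }\ell\notin\pi_e(L_u).$$

So the label of $v$ lies in $\pi_e(L_u)$, and $e$ is satisfied with probability at least $1/c$.

All vertices of $U$ have the same degree. The expected fraction of satisfied edges is thus at least $\gamma/(2c)>\sigma$, a contradiction.

**e) Form of the data.** The rows of a block are determined by the $D$ maps $\pi_e$ at its vertex, for which there are finitely many possibilities. Each block involves at most $d$ parameters, and each parameter occurs in at most $D'$ blocks. This proves the theorem for (LCP).

It also shows that $\|M\|_2\le(\|M\|_1\|M\|_\infty)^{1/2}$ is bounded in terms of $\varepsilon$. Choose a rational $\kappa\in(0,1]$, depending only on $\varepsilon$, with $4\kappa\|M\|_2\le\varepsilon$, and apply Lemma 3.4. Both cases (Yes) and (No) are preserved, and $\|A-I\|_2\le\varepsilon$.

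With the parameters listed first,

$$M=\begin{pmatrix}0&0\\F&\operatorname{diag}(M_0,\dots,M_0)\end{pmatrix},\qquad G=\begin{pmatrix}I&0\\\kappa G_0F&G_0\end{pmatrix},$$

where $G_0$ is block diagonal with blocks $(I-\kappa M_0)^{-1}$. Hence $A$ also has boundedly many non-zero entries in each row and column, and the entries of $A$ and $b$ lie in a finite set. $\square$

## 4 Consequences for smoothing methods

The threshold carries over to the objective (4). It also carries over to every other bounded penalty that counts large violations in full.

**Corollary 4.1.** *Fix a function $\varphi:\mathbb R_+^2\to[0,1]$ such that $\varphi(s,t)=0$ when $st=0$, and $\varphi(s,t)\to1$ as $\min(s,t)\to\infty$. Let $\Phi=\sum_i\varphi(x_i^+,x_i^-)$.*

*For a solvable (AVE), the minimum of $\Phi$ over $C$ is $0$, and every vertex of $C$ has $\Phi\le N/2$. For every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to find, for solvable rational instances, a point of $C$ with $\Phi\le(1/2-\varepsilon)N$.*

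*This applies to $\Phi=\Theta_r$, for every $\theta$ as in Section 1 and every fixed $r>0$.*

*Proof.* The first assertions follow from Lemma 1.1.

Choose an integer $\tau\ge1$ such that $\varphi\ge1-\varepsilon/2$ whenever $\min(s,t)>\tau$. Take the instances of Theorem 3.5 for $\varepsilon/2$, and multiply $b$ by $2\tau$.

In case (No), homogeneity and Lemma 1.1 show that every point of $C$ has at least $(1/2-\varepsilon/2)N$ indices with $\min(x_i^+,x_i^-)>\tau$. A point with $\Phi\le(1/2-\varepsilon)N$ has fewer such indices, because

$$(1/2-\varepsilon/2)(1-\varepsilon/2)>1/2-\varepsilon .$$

So testing the output for membership in $C$ and counting these indices would separate the two cases.

Finally, let $\varphi(s,t)=\theta_r(s)+\theta_r(t)-\theta_r(s+t)$. It is non-negative by subadditivity and at most $\theta_r(s)\le1$ by monotonicity. It vanishes on the axes and has the required limit. $\square$

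The guarantee of Lemma 1.1 is also sharp in a sense that needs no complexity assumption.

**Proposition 4.2.** *For every odd $N$, there is a rational (AVE) of order $N$ with $C\ne\emptyset$ and $\operatorname{opt}=\lceil N/2\rceil$.*

*Proof.* In (8), take $n=N$, $\alpha_j=\beta_j=\rho=1$ and an integer $K>C_N$. By Lemma 3.1, at most $\lfloor N/2\rfloor+1=\lceil N/2\rceil$ equations hold at any point. The choice $P=0$ gives $z,w>0$. Apply Lemma 3.4. By (12), the point $(z/(2\kappa),w/2)$ belongs to $C$. Lemma 1.1 gives the reverse inequality. $\square$

**Remark 1 (About singular values).** When all singular values of $A$ exceed $1$, the whole system can be solved in polynomial time [2, 5]. The matrices of Theorem 3.5 have all their singular values in $[1-\varepsilon,1+\varepsilon]$. So relaxing the classical condition by any fixed amount lowers the fraction that can be guaranteed on solvable instances from $1$ to $1/2$, unless P = NP.

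**Remark 2 (About the general equation).** No constant fraction can be guaranteed for solvable square systems $Ax+B|x|=b$, unless P = NP. Given integers $a_1,\dots,a_m$, take $N=m^k$ for a fixed integer $k\ge2$, and consider

$$\sum_{i=1}^ma_ix_i+\sum_{i=1}^mt^i(|x_i|-1)=0,\qquad t=1,\dots,N,$$

with $N-m$ unused unknowns. If the partition problem for $a_1,\dots,a_m$ has a solution, then all equations can be satisfied. Otherwise, for every $x$, the left-hand side is a non-zero polynomial in $t$, so at most $m=N^{1/k}$ equations hold.

**Remark 3 (About the constants).** The running time in Theorem 2.2 and the block size in Theorem 3.5 grow very fast as $\varepsilon$ decreases. These are worst-case results, and we report no numerical experiments. They are compatible with the good behaviour observed on random instances in [1, 6].

## Conclusion and Perspectives

Unless P = NP, the approximation threshold for the number of satisfied equations of (AVE) and (LCP) is exactly $1/2$, whether or not solvability is assumed. On solvable instances, any vertex of the linear relaxation attains it. A polynomial-time smoothing method can therefore guarantee a larger constant fraction only under further assumptions on the data.

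Two questions remain open. The first is the size of the lower-order term: can one always satisfy $N/2+N^{\alpha}$ equations of a large solvable system in polynomial time, for some $\alpha>0$? The second concerns the matrices $A$ for which (AVE) has a unique solution for every $b$. Our reduction does not apply to them, and we do not know whether a fraction larger than $1/2$ can be guaranteed for that class.
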